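# Sample Complexity of Motion Planning under Differential Constraints: Precomputed Roadmaps in the Driftless Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal sampling-based planners for driftless systems use samples that cover the configuration space in the sub-Riemannian metric. At obstacle clearance $\delta$ this takes at least order $\delta^{-D}$ points, where the Hausdorff dimension $D$ exceeds the state dimension $n$. We ask whether a better sample set, chosen before the obstacles are known, can do with fewer. We consider smooth, regular, bracket-generating systems with $m<n$ inputs, arc-length cost, and edges given by optimal steering. For every such system we prove that coming within a factor $K$ of the best $\delta$-clear path requires $\Omega(\delta^{-D}K^{-(D-m-1)})$ samples in the worst case, even if the start and goal are known in advance. The exponent $D$ is therefore optimal for every fixed $K>1$. Feasibility alone needs polynomially fewer samples whenever $n-m\ge2$. For systems of step two we determine the whole trade-off: $\Theta(\delta^{-D}K^{-(D-m-1)}+\delta^{-(n+1)})$ samples are necessary and sufficient, uniformly in $2\le K\le\infty$.

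## I. Introduction

A roadmap planner replaces the trajectories of a robot by the paths in a finite graph. Under differential constraints the edges are expensive to compute, so it is attractive to fix the samples offline and leave only collision checking and graph search for run time. The basic design question is how many samples are needed.

Schmerling, Janson and Pavone [1] proved that their algorithms DPRM\* and DFMT\* are asymptotically optimal for driftless control-affine systems. With $N$ uniform samples their connection radius has order $(\log N/N)^{1/D}$. It falls below a clearance $\delta$ when $N$ has order $\delta^{-D}\log(1/\delta)$. Following the Euclidean analysis of [2], Poccia [3] and Palmieri et al. [4] constructed deterministic sets of sub-Riemannian dispersion $O(N^{-1/D})$, which removes the logarithm. These are sufficient conditions, and it is not clear that the exponent is necessary. The clearance in [1] is *Euclidean*, and a Euclidean $\delta$-ball contains about $\delta^{n-D}$ disjoint sub-Riemannian $\delta$-balls. A path that knows its future might steer through a sparse selection of them.

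For holonomic robots, Tsao, Solovey and Pavone [5] showed that $\Theta(\delta^{-n})$ samples are needed both for feasibility and for any fixed approximation factor. Their lower bound places the query in a hole of the sample set, which is impossible if the query is known beforehand. For nonholonomic robots, Laumond et al. [6] and Jean [7] estimated the effort needed to follow one given curve closely. That does not determine how much a single graph can share among many curves. To our knowledge, no lower bound with exponent $D$ was known for arbitrary sample sets and a known query.

*Statement of Contributions:* Let $N(\delta,K)$ be the least size of an obstacle-independent sample set that guarantees an approximation factor, or *stretch*, $K$ at clearance $\delta$. Under the assumptions of Section III we prove three results.

1. $N(\delta,K)\ge c\,\delta^{-D}K^{-(D-m-1)}$, for any connection radius. Hence $N(\delta,K)=\Theta(\delta^{-D})$ for fixed $K>1$. For $K\le c/\delta$ the lower bound also covers random sample sets with any fixed success probability.
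2. If $n-m\ge2$, feasibility needs polynomially fewer samples than constant stretch. This separation does not occur for holonomic robots.
3. For systems of step two, a construction matches the dependence on $K$ until the feasibility threshold $\delta^{-(n+1)}$ is reached.

For example, the system $\dot x=u$, $\dot z=x\times u$ on $\mathbb R^3\times\mathbb R^3$ has $N(\delta,K)=\Theta(\delta^{-9}K^{-5}+\delta^{-7})$ for $K\ge2$.

*Organization:* Sections II and III give the geometric background and the model. Section IV proves the main lower bound, and Section V constructs sparse sample sets. Section VI combines the two, and Section VII lists open questions. Three technical lemmas are proved in the Appendix.

## II. Background Material

Consider the system
$$\dot y=\sum_{i=1}^m g_i(y)u_i,\qquad y\in\mathbb R^n,$$
with controls in a neighborhood of the origin. Let $\mathcal L^j$ be the span of the brackets of the $g_i$ of length at most $j$. The system is *regular and bracket generating* if each $\mathcal L^j$ has constant rank $n_j$ and $n_s=n$ for some $s$. The least such $s$ is the *step*. With $n_0=0$, put $D=\sum_{j=1}^s j(n_j-n_{j-1})$.

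### A. Distance and Volume

A *path* is a Lipschitz curve tangent to $\mathcal L^1$, and $\ell(y)$ is its Euclidean length. The distance $d(p,q)$ is the least length of a path from $p$ to $q$. A path attaining it is a *minimizer*. We write $B(p,r)$ for closed $d$-balls and $\mu$ for Lebesgue measure. The ball-box theorem [8], [9] gives, on compact sets and for small $r$,
$$cr^D\le\mu(B(p,r))\le Cr^D,\qquad \|p-q\|\le d(p,q)\le C\|p-q\|^{1/s}.\tag{1}$$
In particular, for $\varepsilon\le 1$ every subset of $B(p,r)$ contains an $\varepsilon r$-net of at most $C\varepsilon^{-D}$ points.

### B. Rescaled Norms

Let $X_1,\dots,X_m$ be a frame of $\mathcal L^1$. Fix a basis of iterated brackets for the free nilpotent Lie algebra $\mathfrak f$ of step $s$ on $m$ generators. Let $X_I$ be the corresponding brackets of the $X_i$, of lengths $|I|$. For a vector $v$ at $p$ and a scale $T>0$, set
$$|v|_T=\min\Big\{\|a\|:\ v=\sum_I a_IT^{|I|}X_I(p)\Big\}.$$
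The *$T$-length* of an arbitrary Lipschitz curve $\gamma$ is $\int|\dot\gamma|_T$.

Nagel, Stein and Wainger [8] proved that, locally and for small $r$, a curve on $[0,1]$ with $\dot\gamma=\sum a_IX_I$ and $|a_I|\le r^{|I|}$ has endpoints at distance at most $Cr$. Taking $r=T\varepsilon^{1/s}$ gives
$$T\text{-length}(\gamma)\le\varepsilon\quad\Longrightarrow\quad d(\gamma(0),\gamma(1))\le CT\varepsilon^{1/s}\tag{2}$$
for $\varepsilon\le1$. By subdivision, (2) holds for any bounded range of $\varepsilon$.

## III. Problem Formulation

*1) Assumptions on the system:* Throughout the paper, $g_1,\dots,g_m$ are smooth and pointwise independent on $\mathbb R^n$, the system is regular and bracket generating, and $m<n$. Consequently $m\ge2$ and $D\ge m+2$.

*2) Assumptions on the problem:* We fix a compact convex set $\mathcal M\subset\mathbb R^n$, an interior point $x_{\rm init}$, and an open Euclidean ball $\mathcal M_{\rm goal}$ whose closure lies in $\operatorname{int}\mathcal M\setminus\{x_{\rm init}\}$. Unless stated otherwise, the positive constants $c,C$ depend only on these data and the system, and $\delta$ is smaller than such a constant.

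An *environment* is a closed free space $F\subset\mathcal M$. A *$\delta$-clear solution* is a path from $x_{\rm init}$ whose closed Euclidean $\delta$-neighborhood lies in $F$ and whose endpoint has its closed Euclidean $\delta$-ball in $\mathcal M_{\rm goal}$. Let $\ell_\delta(F)$ be the infimum of their lengths.

A *sample set* is a finite set $V\subset\mathcal M$ containing $x_{\rm init}$. Two samples are adjacent if some minimizer between them lies in $F$. Let $\ell_V(F)$ be the length of a shortest path in this graph from $x_{\rm init}$ to $V\cap\mathcal M_{\rm goal}$. There is no restriction on the connection radius, so neither DPRM\* nor DFMT\* can return a shorter path from the samples $V$.

> **Sample complexity at clearance $\delta$ and stretch $K$:** Find the least size $N(\delta,K)$ of a sample set such that $\ell_V(F)\le K\ell_\delta(F)$ for every environment with $\ell_\delta(F)<\infty$. For $K=\infty$, require only $\ell_V(F)<\infty$.

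This is the completeness notion of [5], adapted to differential constraints and a fixed query.

## IV. A Lower Bound for Arbitrary Sample Sets

Choose orthonormal coordinates $p=(x,z)\in\mathbb R^m\times\mathbb R^{n-m}$ with $x_{\rm init}=0$ and $\mathcal L^1(0)=\mathbb R^m\times\{0\}$. Put $\pi p=x$. Take a cube $\Omega=[-\rho,\rho]^n$ so small that $4\Omega\subset\operatorname{int}\mathcal M\setminus\overline{\mathcal M}_{\rm goal}$ and that, near $4\Omega$, paths are the solutions of
$$\dot z=A(x,z)\dot x,\qquad\|A\|\le1/100.$$
Extend $A$ from $4\Omega$ with compact support and the same bound. We use the frame $X_i=(e_i,Ae_i)$, for which $\pi X_I=0$ when $|I|\ge2$.

All scales in this section are at most a constant $r_0\le\rho/100$. We take $r_0$ small enough that (1) and (2) apply to the balls and curves that occur near $\Omega$.

### A. Words and Corridors

A *word* of duration $|W|$ is a polygonal curve $W:[0,|W|]\to\mathbb R^m$ with $W(0)=0$ and velocities in $\{e_1,e_1+e_2,\dots,e_1+e_m\}$. We extend it to $\mathbb R$ with velocity $e_1$. Juxtaposition denotes concatenation.

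Let $\Phi^W_t$ be the flow of $\sum_i\dot W_i(t)X_i$ from time $0$ to time $t$, and write $p\cdot W=\Phi^W_{|W|}(p)$. The curve $t\mapsto\Phi_t^W(p)$ is the *lift* of $W$ from $p$, and it has speed at most $2$. For $|W|\le r_0$, the Jacobian of $p\mapsto p\cdot W$ lies between $c$ and $C$.

Fix a width $\Delta>0$. We use three properties of a path $y$ in $\Omega$.

- It *follows $W$ at $a\in\mathbb R^m$* if $\|\pi y-a-W(t)\|\le\Delta$ throughout, where $t=y_1-a_1$ is its *progress*.
- It *crosses $W$ at $a$* if, in addition, its progress goes from $0$ to $|W|$ without leaving $[0,|W|]$.
- It is *$V$-supported* if every subpath of length $\Lambda\ge\Delta$ contains at least $\Lambda/(2\Delta)$ distinct points of $V$.

A crossing of a concatenation contains non-overlapping crossings of the factors. For each factor, take the first arrival at its end and the last earlier visit to its beginning. Note also that a crossing at $a$ starts within $d$-distance $2\Delta$ of the fiber $\pi^{-1}(a)$.

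The following three lemmas are proved in the Appendix.

**Lemma IV.1 (Tracking).** *Let $\Delta\le T\le r_0$ and $p\in2\Omega$. The following hold with $C$ independent of $\Delta$, $T$ and $W$.*

*(a) If $d(p,q)\le3T$ and $|t|\le T$, then $d(\Phi^W_tp,\Phi^W_tq)\le CT\,(d(p,q)/T)^{1/s}$.*

*(b) Let $y$ follow $W$ at $\pi p$, with progress $t(\tau)\in[-T,T]$ and $t(0)=0$. If*
$$\varepsilon:=\frac{d(p,y(0))}{T}+\frac{\Delta(\ell(y)+T)}{T^2}\le4,$$
*then $d(y(\tau),\Phi^W_{t(\tau)}p)\le CT\varepsilon^{1/s}$ for all $\tau$.*

**Lemma IV.2 (Random turn).** *For each $r\le r_0$ there is a random word $\xi_r$ of duration at most $r$ whose endpoint has density at most $Cr^{-m}$. For Borel $f:\mathbb R^n\to[0,1]$, the function $P_rf(p)=\mathbb Ef(p\cdot\xi_r)$ satisfies, for $p,q\in2\Omega$,*
$$|P_rf(p)-P_rf(q)|\le C\,\frac{d(p,q)}r,\qquad P_rf(p)\le C\Big(r^{-D}\!\int f\,d\mu\Big)^{1/(D+1)}.$$

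**Lemma IV.3 (Corridor).** *There are constants $C_0,C_2\ge1$ with the following property, where $\Delta=C_0\delta$. Each word with $|W|\le r_0$ has an environment $F_W\supset\mathcal M\setminus\Omega$ with $\ell_\delta(F_W)\le C_2$. If $\ell_V(F_W)\le L<\infty$, then some $V$-supported path of length at most $L$ starts at $0$ and follows $W$ at $0$, with progress that stays in $[-\Delta,|W|]$ and ends at $|W|$.*

From now on $\Delta=C_0\delta$. Events that assert the existence of a path are projections of Borel sets, so they are measurable after completion.

We sketch the argument before giving it. By Lemma IV.1, a path of stretch $K$ must nearly agree with a lift of the word at all scales well above $K\delta$. We first build a short random word that can rarely be crossed at scale $R$ unless about $(R/\delta)^{m+1}$ samples are nearby. We then put many copies of it, with $R$ of order $K\delta$, at the bottom of a hierarchy of random turns. The planner sees the whole word, but its corrections are too small to direct the copies into a set of small volume. It therefore needs about $R^{-D}(R/\delta)^{m+1}$ samples.

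### B. A Local Test

Let $\lambda\ge2$, $\kappa<1$ and $C_1\ge14$ be constants chosen below, and put $R_j=\lambda^j\Delta$. Call a point $p$ *$j$-crowded* if
$$|V\cap B(p,C_1R_j)|>\kappa\lambda^{j(m+1)}.$$
A *test of level $j$* is a random word $Q_j=\xi U_j$, where $\xi$ is a copy of $\xi_{R_j}$ independent of $U_j$, and $\Delta\le|U_j|\le R_j$. A point $p$ *passes* the test if some $V$-supported path starts in $B(p\cdot\xi,R_j)$ and crosses $U_j$ at $\pi(p\cdot\xi)$. Such a path is a *witness*. Its length is unrestricted.

The next proof is a block renormalization of the kind used in percolation theory.

**Lemma IV.4 (Local test).** *For every sufficiently small $\beta>0$ there are $\lambda$ and $\kappa$, independent of $\delta$, and tests $Q_j$ for all $j\ge0$ with $R_j\le r_0$, with the following property. For every $V$, a point that is not $j$-crowded passes $Q_j$ with probability at most $\beta$.*

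*Proof.* Put $b=sD(D+1)+2$ and $\lambda=\beta^{-(D+1)}$, and assume $\lambda\ge4b$. Let $U_0$ be straight, of duration $\Delta$. For $j\ge1$ let
$$U_j=\zeta_1Q^{(1)}\zeta_2Q^{(2)}\cdots\zeta_bQ^{(b)},$$
where the $\zeta_i$ are copies of $\xi_{R_j/(2b)}$, the $Q^{(i)}$ are copies of $Q_{j-1}$, and all are independent. Then $|U_j|\le R_j/2+2bR_{j-1}\le R_j$.

Put $\varepsilon=(c/\lambda)^s$ with $c$ small, and take $\kappa\le\varepsilon^{m+1}$. We use induction on $j$. Write $R=R_j$ and $p'=p\cdot\xi$, where $p$ is not $j$-crowded. We may assume that $p$ is within Euclidean distance $3R$ of $\Omega$, since otherwise it cannot pass.

Suppose $\kappa\lambda^{j(m+1)}<1$. Then $B(p,C_1R)$ contains no sample. The first piece of length $\Delta$ of a witness would lie in $B(p,4R)$ and contain one, so $p$ cannot pass. This covers $j=0$. In the remaining case, $\Delta/R=\lambda^{-j}\le\varepsilon$.

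*Step 1: witnesses are short.* Let $Z$ count the samples in $B(p,C_1R)$ whose projections lie within $\Delta$ of the curve $\pi p'+U_j([0,|U_j|])$. The $\Delta$-neighborhood of this curve has volume at most $CR\Delta^{m-1}$. Conditioning on $U_j$ and using the density bound for $\xi$ gives
$$\mathbb EZ\le\kappa\lambda^{j(m+1)}\cdot C(\Delta/R)^{m-1}=C\kappa\lambda^{2j}.$$
Let $\Lambda_*=\varepsilon R^2/\Delta\ge R$. Except with probability $C\kappa/\varepsilon$, we have $Z<\Lambda_*/(2\Delta)$.

On that event every witness is shorter than $\Lambda_*$. Indeed, an initial piece of length $\Lambda_*$ would satisfy Lemma IV.1(b) at $p'$ with $T=R$ and parameter at most $3$. It would therefore stay in $B(p,C_1R)$; this fixes $C_1$, independently of $\beta$. Being $V$-supported, the piece would contain more than $Z$ of the samples counted by $Z$.

*Step 2: a short witness yields $b$ passes.* Condition on $\xi$. Take an $\varepsilon R$-net $\mathcal N$ of $B(p',3R)\cap\pi^{-1}(\pi p')$ with $|\mathcal N|\le C\lambda^{sD}$. A witness starts within $3\varepsilon R$ of some $q\in\mathcal N$. If it is shorter than $\Lambda_*$, Lemma IV.1(b) keeps it within $CR(5\varepsilon)^{1/s}\le R_{j-1}$ of the lift of $U_j$ from $q$, at equal progress. Its subpaths then show that
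$$q_i=q\cdot\zeta_1Q^{(1)}\cdots Q^{(i-1)}\zeta_i$$
passes $Q^{(i)}$ for every $i$.

*Step 3: $b$ passes are unlikely.* Fix $q\in\mathcal N$. Every $q_i$ lies in $B(p,7R)$. Balls of radius $C_1R_{j-1}$ centered there lie in $B(p,C_1R)$. By (1), Fubini's theorem and Markov's inequality, the $(j-1)$-crowded points of $B(p,7R)$ have volume at most
$$C(R/\lambda)^D\lambda^{m+1}\le CR^D/\lambda,$$
since $D\ge m+2$.

Condition on the words preceding $\zeta_i$. By Lemma IV.2, $q_i$ is $(j-1)$-crowded with probability at most $C\beta$. By induction it passes $Q^{(i)}$ with probability at most $(C+1)\beta$. Hence the probability that some $q\in\mathcal N$ yields $b$ passes is at most
$$C\lambda^{sD}(C\beta)^b\le C'\beta^2.$$
Altogether, $p$ passes with probability at most $C'\beta^2+C\kappa/\varepsilon$. This is at most $\beta$ if $\beta\le1/(2C')$ and $\kappa$ is small enough. ∎

### C. The Main Lower Bound

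**Theorem IV.5 (Samples needed for stretch $K$).** *Under the assumptions of Section III, for each $\alpha\in(0,1)$ there is $c_\alpha>0$ with the following property. For small $\delta$ and $1\le K\le c_\alpha/\delta$ there is a random environment $F$, with $\ell_\delta(F)\le C_2$ always, such that*
$$|V|\le c_\alpha\,\delta^{-D}K^{-(D-m-1)}\quad\Longrightarrow\quad\mathbb P\big(\ell_V(F)\le K\ell_\delta(F)\big)\le\alpha.$$

*Proof.* Fix $\beta\le\alpha/6$ as in Lemma IV.4, with its $\lambda$ and $\kappa$. Let $M$ be a large integer, to be chosen in terms of $\alpha$. Put $H=M^{14s^2}$ and $L=C_2K$. Choose $j_0$ so that $R=R_{j_0}$ satisfies
$$HL\Delta\le R<\lambda HL\Delta.$$
The constants $C$ below do not depend on $M$ or $\beta$.

*The word.* Let $W_0=Q_{j_0}$ and $T_0=2R$. Given integers $b_j$, define
$$W_j=\xi\,W^{(1)}\cdots W^{(b_j)},\qquad T_j=(b_j+1)T_{j-1}.$$
Here $\xi$ is a copy of $\xi_{T_{j-1}}$, the $W^{(i)}$ are copies of $W_{j-1}$, and all are independent. Thus $|W_j|\le T_j$.

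Start with $b_j=2^jM$, and let $J$ be the last index with $T_J\le r_0/2$. If $c_\alpha$ is small enough, then $J\ge1$. Now increase $b_J$ as far as $T_J\le r_0/2$ allows. Set $b_0=1$ and $\nu_j=b_0\cdots b_j$. Then
$$2^jM\le b_j\le(2^jM)^3\ \ (1\le j\le J),\qquad2R\nu_j\le T_j\le4R\nu_j,\qquad T_J\ge r_0/4.$$
The environment is $F_W$, where $W=\xi_*W_J$ and $\xi_*$ is an independent copy of $\xi_{T_J}$.

*Parameters.* Define length budgets $\Lambda_j$, precisions $\eta_j$ and tolerances $\sigma_j$ by
$$\Lambda_j=2L\nu_j/\nu_J,\qquad\eta_j=(H\nu_j)^{-1},\qquad\sigma_j=T_j\eta_j^{1/(2s)}.$$
Since $\Lambda_j\le CLT_j$, we have
$$\Delta(\Lambda_j+T_j)/T_j^2\le C\eta_j,\qquad2\Delta\le\eta_jT_j\le\sigma_j.\tag{3}$$
Also $\nu_j\ge2^{j(j+1)/2}$, and $\log(1/\eta_j)\le Cj^2\log M$ for $j\ge1$. Therefore
$$\sum_{j=1}^Jb_jb_{j-1}\eta_j^{1/(2s^2)}\le\frac CM,\qquad\sum_{j=1}^J\sqrt{\frac{\log(1/\eta_j)}{b_j}}\le C\sqrt{\frac{\log M}M}.\tag{4}$$

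*The planner's score.* Let $G_j(p,W_j)$ be the supremum of $(1-\ell(y)/\Lambda_j)_+$ over $V$-supported paths $y$ that start in $B(p,\sigma_j)$ and cross $W_j$ at $\pi p$. It is zero if there is no such path. Put $\bar G_j(p)=\mathbb EG_j(p,W_j)$.

*The score of the exact lift.* Let $S$ be the set of $j_0$-crowded points in $2\Omega$. Put $f_0(p)=(1-d(p,S)/T_0)_+$, with $f_0=0$ if $S$ is empty. For $j\ge1$ put
$$f_j(p)=\frac1{b_j}\sum_{i=1}^{b_j}\mathbb Ef_{j-1}(p_i),\qquad p_i=p\cdot\xi W^{(1)}\cdots W^{(i-1)}.$$
This is $P_{T_{j-1}}$ applied to a function with values in $[0,1]$. By Lemma IV.2, $f_j$ is $(Cb_j/T_j)$-Lipschitz on $2\Omega$ for the metric $d$. The same is clear for $j=0$.

Unwinding the recursion shows that $f_J(p)$ is an average of values $f_0(p\cdot W')$. The words $W'$ have duration at most $r_0$ and a law independent of $p$. One application of the Jacobian bound thus gives $\int f_J\le C\int f_0$.

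Wherever $f_0(p)>0$, the ball $B(p,(C_1+2)R)$ contains more than $\kappa(R/\Delta)^{m+1}$ samples. By (1) and Markov's inequality,
$$\int f_J\,d\mu\le\frac{C|V|R^D}{\kappa(R/\Delta)^{m+1}}\le C\kappa^{-1}|V|\Delta^D(\lambda HL)^{D-m-1}.\tag{5}$$

*Comparison.* We claim that, for large $M$ and all $p$,
$$\bar G_j(p)\le f_j(p)+\beta+\sum_{i=1}^j\varepsilon_i,\qquad\varepsilon_i=Cb_ib_{i-1}\eta_i^{1/(2s^2)}+C\sqrt{\frac{\log(1/\eta_i)}{b_i}}.\tag{6}$$
We may assume $d(p,\Omega)\le\sigma_j$, since otherwise the left side is zero. All points used below then lie in $2\Omega$.

Let $j=0$. By (3) and Lemma IV.1(b), a crossing with positive score stays within $CT_0\eta_0^{1/(2s^2)}\le R$ of the lift from $p$. So $p$ passes $Q_{j_0}$. Lemma IV.4 gives $\bar G_0\le\mathbf 1_S+\beta\le f_0+\beta$.

Let $j\ge1$. Take an $\eta_jT_j$-net $\mathcal N$ of $B(p,2\sigma_j)\cap\pi^{-1}(\pi p)$ with $|\mathcal N|\le C\eta_j^{-D}$. A crossing with positive score starts within $2\eta_jT_j$ of some $q\in\mathcal N$. By (3), (4) and Lemma IV.1(b), it stays within
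$$CT_j\eta_j^{1/s}\le Cb_j\eta_j^{1/(2s)}\sigma_{j-1}\le\sigma_{j-1}$$
of the lift from $q$. Define $q_i$ from $q$ as $p_i$ was defined from $p$. The crossing contains non-overlapping crossings of the $W^{(i)}$, and they start in the balls $B(q_i,\sigma_{j-1})$. Since $\Lambda_j=b_j\Lambda_{j-1}$,
$$G_j(p,W_j)\le\max_{q\in\mathcal N}\frac1{b_j}\sum_{i=1}^{b_j}G_{j-1}(q_i,W^{(i)}).\tag{7}$$

For fixed $q$, the point $q_i$ is determined by the words preceding $W^{(i)}$. Hence the variables $G_{j-1}(q_i,W^{(i)})-\bar G_{j-1}(q_i)$ are martingale differences bounded by $1$. By the Azuma–Hoeffding moment bound, the expected maximum over $q\in\mathcal N$ of their average is at most $\sqrt{2\log|\mathcal N|/b_j}$.

Next, Lemma IV.1(a) gives $d(p_i,q_i)\le CT_j\eta_j^{1/(2s^2)}$. So, for every $q\in\mathcal N$,
$$|f_{j-1}(q_i)-f_{j-1}(p_i)|\le Cb_jb_{j-1}\eta_j^{1/(2s^2)}.$$
Take expectations in (7) and apply the induction hypothesis to $\bar G_{j-1}(q_i)$. This proves (6).

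*Conclusion.* Suppose $\ell_V(F_W)\le K\ell_\delta(F_W)$. Lemma IV.3 provides a path of length at most $L=\Lambda_J/2$. By Lemma IV.1(b) with $T=2T_J$, it stays within $CT_J\eta_J^{1/s}\le\sigma_J$ of the lift from $0$. It contains a crossing of $W_J$, so $G_J(0\cdot\xi_*,W_J)\ge1/2$.

By Markov's inequality, (4), (6) and Lemma IV.2, the probability of this is at most
$$C\Big(\int f_J\,d\mu\Big)^{1/(D+1)}+2\beta+C\sqrt{\frac{\log M}M}.$$
Choose $M$ so that the last term is at most $\alpha/3$. Then use (5) to choose $c_\alpha$ so that the first term is at most $\alpha/3$. ∎

**Remark IV.6.** Suppose $V$ is random, is drawn without reference to the obstacles, and obeys the size bound. By Fubini's theorem there is a fixed environment in which it succeeds with probability at most $\alpha$. Uniform sampling of the free space, as in [1], is covered up to a constant factor. Indeed, $F_W$ occupies at least half of $\mathcal M$, so with high probability rejection sampling obtains $N$ free points from $4N$ obstacle-independent draws.

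## V. Sparse Sample Sets for Driftless Systems

The roadmap paths constructed in this section use edges of length at most $\delta$, and every minimizer between consecutive vertices is collision-free. Thus DPRM\* with radius $\delta$ achieves the stated stretch on these samples, whichever minimizer its steering routine returns. Samples outside $\mathcal M$ are discarded.

We use one elementary fact. A curve of length $\Lambda$ in a Euclidean space can be shadowed within distance $Ch$ by a walk of at most $C(1+\Lambda/h)$ edges in a cubic grid of mesh $h$. To do so, move to a nearest grid point each time the curve has traveled a distance $h$.

Part (a) below is the usual dispersion argument [2], [4], [5].

**Lemma V.1.** *(a) $N(\delta,1+\varepsilon)\le C(\varepsilon\delta)^{-D}$ for $0<\varepsilon\le1$. (b) $N(\delta,\infty)\le C\delta^{-(n+s-1)}$.*

*Proof.* (a) Take an $(\varepsilon\delta/16)$-net of $\mathcal M$ for $d$ that contains $x_{\rm init}$. Cut a $\delta$-clear solution of length $\ell$ into at most $5\ell/\delta$ pieces of length at most $\delta/4$. Move their endpoints to nearest net points. Each new edge is longer than its piece by at most $\varepsilon\delta/8$ and stays within $\delta/2$ of the solution.

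(b) Take a cubic grid of mesh $c\delta$ through $x_{\rm init}$, and place samples along its edges at Euclidean spacing $c'\delta^s$. By (1), consecutive samples are at distance at most $\delta/4$. Shadow a $\delta$-clear solution in the grid within $\delta/2$. ∎

For step two we interpolate between these bounds. The construction has widely spaced floors on which the robot moves at stretch $K$. It changes floors mainly on the walls of cells of width about $K\delta$. The use of a fine and a coarse network resembles the planar "freeways and access roads" construction of [10].

**Theorem V.2 (Sparse roadmaps in step two).** *If $s=2$ and $2\le K\le\infty$, then*
$$N(\delta,K)\le C\big(\delta^{-D}K^{-(D-m-1)}+\delta^{-(n+1)}\big).$$

*Proof.* Put $k=n-m$, so that $D=m+2k$.

*Wires.* A *wire* is a Lipschitz curve $\gamma$ in a fixed compact set, not necessarily tangent to $\mathcal L^1$. Its *price* is $\delta+w(\gamma)$, where
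$$w(\gamma)=\int\Big(\|\dot\gamma\|+\delta^{-1}\operatorname{dist}(\dot\gamma,\mathcal L^1(\gamma))\Big).$$
Since $s=2$, its $\delta$-length is at most $Cw(\gamma)/\delta$. By (2), a piece with $w\le c\delta$ has endpoints at distance at most $\delta/4$. A wire of price $\omega$ can therefore be replaced by at most $C\omega/\delta$ samples. The chain of minimizers through them has length at most $C\omega$ and stays within $\delta/4$ of the wire.

Let $q$ be a power of two with $1\le q\le\delta^{-1/2}$. We construct a graph of wires of total price at most
$$C\delta\big(q^{1-2k}\delta^{-D}+\delta^{-(n+1)}\big).\tag{8}$$
Every $\delta$-clear solution of length $\ell$ will be shadowed in this graph within $\delta/2$, at price at most $Cq\ell$.

*Cells.* Cover $\mathcal M$ by finitely many open Euclidean balls, called charts. Choose them so that on the double of each, after a rotation, paths satisfy $\dot z=A(x,z)\dot x$ with $A$ smooth and compactly supported. Let $h$ be a power of two in $(c_1\delta/2,c_1\delta]$, where $c_1\le1$ is a small constant. Put $R=qh$. Then $h$ divides $R$, and $R^2$ divides $h$.

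In each chart and for each $a\in R\mathbb Z^m$, let $\Gamma_a=a+[-2R,2R]^m$. On the *cell* $\Gamma_a\times\mathbb R^k$ use coordinates $(x,\zeta)$ given by
$$z=\zeta+A(a,\zeta)(x-a).$$
For small $\delta$ this is a uniformly bi-Lipschitz change of coordinates. Along any curve in the cell,
$$\dot z-A(x,z)\dot x=(I+O(R))\dot\zeta+O(R)\dot x.\tag{9}$$
Hence a wire has $w\le C\int(q\|\dot x\|+\|\dot\zeta\|/\delta)$, and a path has $\|\dot\zeta\|\le CR\|\dot x\|$. Equation (9) also shows that the $\zeta$-coordinate of an overlapping cell has derivative $O(R)$ in $x$ and $O(1)$ in $\zeta$.

*The graph.* The *nodes* of a cell are its points with $x\in h\mathbb Z^m$ and $\zeta\in R^2\mathbb Z^k$ that lie in the chart enlarged by a factor $3/2$. A node is *coarse* if $\zeta\in h\mathbb Z^k$. It lies on a *wall* if some coordinate of $x$ belongs to $R\mathbb Z$. We install four kinds of wires. Floors and rungs are straight in cell coordinates, and the others are Euclidean segments.

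| Wire | Joins | Order of number | Order of price |
|---|---|---|---|
| Floor | nodes of a cell with equal $\zeta$ and adjacent $x$ | $h^{-m}R^{-2k}$ | $q\delta$ |
| Rung | wall nodes of a cell with equal $x$ and adjacent $\zeta$ | $q^{-1}h^{-m}R^{-2k}$ | $q^2\delta$ |
| Link | wall nodes of two cells of a chart, with equal $x$ and within Euclidean distance $CR^2$ | $q^{-1}h^{-m}R^{-2k}$ | $q^2\delta$ |
| Ramp | any two coarse nodes, or $x_{\rm init}$ and a coarse node, within Euclidean distance $\delta$ | $h^{-n}$ | $1$ |

The entries are upper bounds, and summing gives (8).

*Phases.* A solution has length $\ell\ge c$, so it can be cut into at most $C\ell$ arcs, each inside a chart. Cut each arc into phases. A phase uses a cell whose center is nearest to its initial $x$. It ends when $x$ reaches $\partial\Gamma_a$ or the arc ends. Every phase but the last of an arc has length $\Lambda\ge R$.

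At the junction of two phases, round $x$ to a nearest grid point $\hat x$ on the face just reached. This point is on a wall and belongs to both cells. The walk will finish the old phase at the node over $\hat x$ whose $\zeta$ is nearest to that of the solution. It then takes a link to the new cell. By the derivative bounds after (9), its new $\zeta$ differs from that of the solution by at most $C(R^2+Rh)\le CR^2$.

We treat a phase in one of two ways.

*Case 1: $q\Lambda\le1$, and the phase is neither first nor last in its arc.* Keep $\zeta$ fixed and shadow $x$ along floors, at price $Cq\Lambda$. The solution's $\zeta$ changes by at most $CR\Lambda\le Ch$. At the end, correct $\zeta$ using $C\Lambda/R$ rungs and take the link. This costs $Cq^2\delta\Lambda/R\le Cq\Lambda$.

*Case 2: all other phases.* Take rungs to a nearest coarse node, at price $C(h/R^2)q^2\delta\le C$. Shadow $x$ along floors and $\zeta$ along ramps, both at mesh $h$. This costs
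$$Cq(\Lambda+\delta)+C(1+R\Lambda/h)\le C(q\Lambda+1).$$
Finish with rungs and a link, at price $C$. The first phase of an arc simply starts at a coarse node, and the last one ends at a coarse node. Ramps join consecutive arcs, and join $x_{\rm init}$ to the first arc.

In Case 2 the additive constant is absorbed by $q\Lambda$, except at most twice per arc. The total price is therefore at most $Cq\ell$. The walk stays within $Ch$ of the solution and ends within $Ch$ of its endpoint, with $C$ independent of $c_1$. Choose $c_1$ so that $Ch\le\delta/2$.

*Choice of $q$.* The resulting samples have stretch at most $C_3q$ for a constant $C_3$. If $K\ge C_3$, let $q$ be the largest power of two not exceeding $\min(K/C_3,\delta^{-1/2})$. The theorem follows from (8), because $2k-1=D-m-1$, and because $q^{1-2k}\delta^{-D}\le C\delta^{-n-1/2}$ when $q$ has order $\delta^{-1/2}$. If $2\le K<C_3$, use Lemma V.1(a). ∎

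## VI. Optimal Sample Complexity

### A. Matching Bounds

One more lower bound is needed. It comes from the familiar fact that parallel parking at clearance $\delta$ takes order $\delta^{-2}$ maneuvers [6].

**Lemma VI.1.** $N(\delta,\infty)\ge c\,\delta^{-(n+1)}$.

*Proof.* Use the coordinates of Section IV and write $p=(p',p_n)$. For each $a\in5\delta\mathbb Z^{n-1}\cap[-\rho/4,\rho/4]^{n-1}$, take as obstacle the shell $\operatorname{int}\Omega\setminus\frac12\Omega$ with one tunnel removed:
$$\{\|p'-a\|\le2\delta,\ \rho/2\le p_n\le\rho\}.$$
Chow's theorem in a connected open set gives a $\delta$-clear solution. Every solution traverses the tunnel.

Let $A_*$ be the last row of $A$, and put $\varphi(p)=p_n-A_*(a,p_n)(\pi p-\pi a)$. Along a path $y$ in the tunnel, $|\dot\varphi|\le C\delta\|\dot y\|$. A traversal therefore has length at least $c/\delta$.

Consider a minimizer $y$ of length $\Lambda\in[4\delta,r_0]$ in the tunnel. Apply Lemma IV.1(b) with the straight word, width $4\delta$, $p=y(0)$ and $T=\Lambda$. This gives $\Lambda\le8\delta+C\Lambda(\delta/\Lambda)^{1/s}$, so $\Lambda\le C\delta$. Longer minimizers are excluded by passing to subarcs.

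A roadmap solution without repeated vertices thus has at least $c\delta^{-2}$ vertices in the tunnel. There are at least $c\delta^{-(n-1)}$ disjoint tunnels, and $V$ must serve each of them. ∎

**Theorem VI.2 (Sample complexity).** *Under the assumptions of Section III, the following hold for small $\delta$.*

*(a) For $1\le K\le\infty$,*
$$N(\delta,K)\ge c\big(\delta^{-D}K^{-(D-m-1)}+\delta^{-(n+1)}\big).$$

*(b) For each fixed $K\in(1,\infty)$, $N(\delta,K)=\Theta(\delta^{-D})$.*

*(c) If $n-m=1$, then $N(\delta,\infty)=\Theta(\delta^{-D})$. If $n-m\ge2$, then $N(\delta,\infty)=O(\delta^{-(D-1)})$.*

*(d) If $s=2$, the bound in (a) is attained up to a constant factor, uniformly in $2\le K\le\infty$.*

*Proof.* For (a), combine Lemma VI.1 with Theorem IV.5 for $\alpha=1/2$. When $K>c_{1/2}/\delta$, the first term is $O(\delta^{-(m+1)})$ and Lemma VI.1 suffices. Part (b) follows from (a) and Lemma V.1(a).

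For (c), if $n-m=1$ then $D=n+1$, and the same two bounds apply. If $n-m\ge2$, then $D-n=\sum_j(j-1)(n_j-n_{j-1})\ge(s-1)+1$, and Lemma V.1(b) applies. Part (d) is Theorem V.2. ∎

### B. Discussion

Part (b) shows how far the sample requirement of [1] can be improved. At fixed stretch, a different obstacle-independent sampler or connection rule can save the logarithm and a constant factor, and nothing more. The lower bound also holds for the sub-Riemannian clearance of [4], because Euclidean $\delta$-clearance implies it.

Part (c) shows that, with two or more constraints, the exponent $D$ is caused by the demand for short paths. Experiments on a car, which has one constraint, cannot reveal this effect.

Theorem IV.5 uses optimal steering only to show that edges in the corridor are short. Consider any precomputed graph whose edges are arbitrary paths, and subdivide the edges at distinct points into pieces shorter than $\delta$. The same proof then gives the same lower bound for the number of vertices plus $\delta^{-1}$ times the total edge length.

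These are worst-case statements, and the hard corridors have order $1/\delta$ bends. The bounds do not cover planners that place samples in response to the obstacles.

## VII. Conclusions

For regular driftless systems, precomputed roadmaps with any fixed stretch $K>1$ need exactly the order of samples given by the Hausdorff dimension. In step two, one formula gives the sample complexity for every stretch $K\ge2$.

Several questions remain. For $s\ge3$ we do not know the sharp dependence on $K$, or whether the growth vector determines it. We have not determined the dependence on $\varepsilon$ at stretch $1+\varepsilon$. It would also be useful to know how much can be saved by samplers that adapt to collision checks, and whether a similar trade-off holds for systems with drift.

## Appendix

We write $u\cdot X=\sum_iu_iX_i$, and $e^Y$ for the time-one flow of a vector field $Y$.

**Proof of Lemma IV.1 (Tracking).** On $3\Omega$,
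$$[X_i,T^{|I|}X_I]=T^{-1}\sum_Jc_{iI}^J\,T^{|J|}X_J,$$
with coefficients bounded uniformly in $T\le r_0$. For $|I|<s$ this follows from the relations in $\mathfrak f$. For $|I|=s$ it follows because the $X_J$ span.

Let $\phi_t$ be the flow of $u(t)\cdot X$, where $\int\|u\|\le2T$. The vectors $(D\phi_t)^{-1}T^{|I|}X_I(\phi_tp)$ solve a linear system whose coefficients are $O(\|u\|/T)$. By Gronwall's inequality, its fundamental matrix and the inverse are bounded. Thus, along trajectories in $3\Omega$,
$$c|v|_T\le|D\phi_t\,v|_T\le C|v|_T.\tag{10}$$

(a) A minimizer from $p$ to $q$ has $T$-length at most $d(p,q)/T$. Apply (10) and (2) to its image under $\Phi_t^W$.

(b) We remove the lateral displacement by a change of variables of Goh type. Put
$$h=\pi y-\pi p-W(t),\qquad\tilde y=e^{-h\cdot X}(y).$$
Then $\|h\|\le\Delta$, $\|\dot h\|\le3\|\dot y\|$ and $\pi\tilde y=\pi p+W(t)$. Variation of constants gives
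$$\dot{\tilde y}=De^{-h\cdot X}\dot y-\int_0^1\big((e^{-\sigma h\cdot X})_*(\dot h\cdot X)\big)(\tilde y)\,d\sigma.$$
By (10) at scale $\Delta$, we have $|\dot{\tilde y}|_\Delta\le C\|\dot y\|/\Delta$. Hence $\dot{\tilde y}=\sum_Ia_IX_I$ with $|a_I|\le C\Delta^{|I|-1}\|\dot y\|$.

Brackets of length at least two have zero projection, so the coefficients with $|I|=1$ are the components of $\frac d{d\tau}W(t(\tau))$. Therefore
$$\dot{\tilde y}=\tfrac d{d\tau}W(t(\tau))\cdot X+v,\qquad|v|_T\le C\Delta\|\dot y\|/T^2.$$
The curve $\gamma(\tau)=(\Phi^W_{t(\tau)})^{-1}\tilde y(\tau)$ has velocity $(D\Phi^W_t)^{-1}v$ almost everywhere. The corners of $W$ cause no difficulty, since $\dot t=0$ almost everywhere on each level set of $t$. By (10), $\gamma$ has $T$-length at most $C\Delta\ell(y)/T^2$.

Precede $\gamma|_{[0,\tau]}$ by a minimizer from $p$ to $\tilde y(0)$, which has length at most $d(p,y(0))+2\Delta$. Apply $\Phi^W_{t(\tau)}$ to this curve. Then append a path of length at most $2\Delta$ from $\tilde y(\tau)$ to $y(\tau)$. The result joins $\Phi^W_{t(\tau)}p$ to $y(\tau)$ inside $3\Omega$ and has $T$-length at most $C\varepsilon$. Now apply (2).

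Only the bound on the velocity of $W$ was used, so the lemma also applies after a shift of the time origin of $W$. ∎

**Proof of Lemma IV.2 (Random turn).** We use Krener's construction [11]: for a bracket-generating family on an $\bar n$-dimensional manifold, some composition of $\bar n$ of its flows has full rank as a function of the flow times, at arbitrarily small positive times.

The allowed velocities span $\mathbb R^m$, so they generate $\mathfrak f$. Apply the construction in the group of $\mathfrak f$, with $\bar n=\dim\mathfrak f$. It gives allowed velocities $u_1,\dots,u_{\bar n}$ and a closed ball $\Theta\subset(0,1/\bar n)^{\bar n}$ on which the elements
$$e^{\theta_1\operatorname{ad}u_1}\cdots e^{\theta_{j-1}\operatorname{ad}u_{j-1}}u_j,\qquad1\le j\le\bar n,$$
form a basis of $\mathfrak f$. Let $(a_{jI}(\theta))$ be their coefficient matrix.

Draw $\theta$ from a smooth density $\psi$ supported in $\Theta$. Let $\xi_r$ use velocity $u_j$ for time $r\theta_j$, in order. Its endpoint is $r\sum_j\theta_ju_j$. Since the $u_j$ span $\mathbb R^m$, this has density at most $Cr^{-m}$.

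Write $\Psi_\theta(p)=p\cdot\xi_r$. Then $\partial_{\theta_j}\Psi_\theta=D\Psi_\theta\,Y_j$, where $Y_j$ is the pullback of $ru_j\cdot X$ by the first $j-1$ flows. Expand in $r$ through order $s$, and express the remainder in the spanning family $X_I$. On $3\Omega$ this gives
$$Y_j=\sum_I\big(a_{jI}(\theta)+r^{s+1-|I|}b_{jI}(r,\theta,p)\big)\,r^{|I|}X_I,$$
with $b_{jI}$ smooth up to $r=0$. For small $r_0$ the matrix is uniformly invertible. So $rX_i=\sum_jc_{ij}Y_j$, where the $c_{ij}$ and their $\theta$-derivatives are bounded.

For smooth $f$, integration by parts in $\theta$, as in Malliavin calculus, gives
$$rX_iP_rf(p)=-\int f(\Psi_\theta p)\sum_j\partial_{\theta_j}(c_{ij}\psi)\,d\theta=O(\sup|f|).$$
Integrating along a minimizer proves the Lipschitz estimate when $p\in2\Omega$ and $d(p,q)\le r$. For larger distances it is trivial. The estimate bounds the total variation distance between the laws of $p\cdot\xi_r$ and $q\cdot\xi_r$, so it extends to Borel $f$.

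Finally, let $P_rf(p)=\omega>0$. Then $P_rf\ge\omega/2$ on $B(p,c\omega r)$. By (1) and the Jacobian bound,
$$c\,\omega^{D+1}r^D\le\int P_rf\,d\mu\le C\int f\,d\mu.\qquad∎$$

**Proof of Lemma IV.3 (Corridor).** Add a zigzag to the word:
$$\widetilde W(t)=W(t)+8\operatorname{dist}(t,20\delta\mathbb Z)\,e_2.$$
This curve is $10$-Lipschitz, and $\|\widetilde W-W\|\le80\delta$. Define
$$\mathcal C=\{(x,z)\in\Omega:\ x_1\ge-\delta,\ \|x-\widetilde W(x_1)\|\le11\delta,\ \|z\|\le\rho/2\},$$
and put $F_W=\mathcal C\cup(\mathcal M\setminus\operatorname{int}\Omega)$. The corridor $\mathcal C$ meets $\partial\Omega$ only in the face $x_1=\rho$.

*A clear solution exists.* The lift of $\widetilde W|_{[0,3\rho/2]}$ from $0$ has bounded length and satisfies $\|z\|\le0.15\rho$. Its $\delta$-neighborhood lies in $F_W$, and it ends on $\partial(\frac32\Omega)$. The open set $\operatorname{int}\mathcal M\setminus\Omega$ is connected. By Chow's theorem and compactness, every point of $\partial(\frac32\Omega)$ is joined within it to the center of the goal, with length at most $C$ and clearance at least $c$. Hence $\ell_\delta(F_W)\le C_2$.

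*Minimizers in $\mathcal C$ are short.* While $x_1$ passes between consecutive multiples of $10\delta$, the second coordinate of a path in $\mathcal C$ changes by at least $(80-10-22)\delta=48\delta$. A path of length $\Lambda$ in $\mathcal C$ therefore changes $x_1$ by at most $\Lambda/4+20\delta$.

Let $y$ be a minimizer in $\mathcal C$ with length $\Lambda\in[91\delta,r_0]$. Choose $p$ over $W(y_1(0))$ with $d(p,y(0))\le182\delta$. Apply Lemma IV.1(b) with width $91\delta$, scale $T=\Lambda$ and time origin $y_1(0)$. Since lifts of $W$ have speed at most $2$,
$$\Lambda\le182\delta+2(\Lambda/4+20\delta)+C\Lambda(\delta/\Lambda)^{1/s}.$$
Thus $\Lambda<C_0\delta$ for a constant $C_0\ge91$. Subarcs of minimizers are minimizers, so for small $\delta$ every minimizer in $\mathcal C$ is shorter than $\Delta=C_0\delta$.

*Roadmap paths are supported.* Take a roadmap solution of length at most $L$ without repeated vertices. Stop it when $x_1$ first equals $|W|$. Up to that time it lies in $\mathcal C$, so it follows $W$ at $0$ with the stated progress. Its vertices cut any subpath of length $\Lambda\ge\Delta$ into minimizers shorter than $\Delta$. That subpath therefore contains at least $\lfloor\Lambda/\Delta\rfloor\ge\Lambda/(2\Delta)$ distinct samples. ∎
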